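# Metareasoning Without Foresight for Planning Under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for planning must decide when to think and when to act. The optimal solution to this metareasoning problem for Markov decision processes (MDPs) uses knowledge of everything the planner will compute. We ask how much an agent loses without that knowledge, and we determine the loss exactly. Suppose that thinking leaves the world state unchanged, that the planner halts after $N$ cycles, and that its initial bounds on the optimal cost are a factor $G$ apart. The best deterministic competitive ratio is
$$\min\Big\{G,\ \tfrac12+\sqrt{\tfrac14+K(G-1)}\Big\}.$$
Here $K=N$ for arbitrary planners with monotone bounds, and $K=1+\frac12+\dots+\frac1N$ for planners that change their advice only in states they have solved. A rule that makes one comparison per decision attains the ratio. Randomization gains a factor of $\sqrt2$ asymptotically when $K\ll G$. Finally, on tree-shaped problems with exactly evaluated planners of the second kind, a one-parameter variant of the rule comes within a constant factor of the best metareasoner designed for the given problem.

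## 1 Introduction

Anytime planners such as Bounded RTDP (BRTDP) [McMahan et al., 2005] can be interrupted at any point and asked for an action. When computation has a price, something must decide when to interrupt them. Lin et al. [2015] cast this decision as a *meta-MDP*, whose state pairs the world state with the planner's configuration. They note that solving it presupposes knowledge of the planner's future. They therefore turn to heuristics, which they assess against the *metareasoning gap*, the factor by which optimal metareasoning improves on the default policy.

Consider an underwater glider following a safe but slow route. It can spend power on planning now, or wait until it surfaces and power is cheap. If it waits, it may find a shortcut only after passing the entrance. If it plans now, it may pay dearly for a shortcut that lies beyond the next surfacing. Chance creates the same dilemma even when power has a fixed price, because planning for a rare emergency is cheaper in expectation if it is put off until the emergency occurs. An optimal metareasoner knows where the shortcut is and how long it takes to find. The glider knows neither.

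This raises a basic question: *how much of the metareasoning gap can an agent close if it cannot foresee its planner?*

We first show that the answer depends on how the planner revises its advice. With arbitrary revisions, no deterministic agent has a better guarantee than never thinking once the running time $N$ reaches the gap bound $G$. If the planner keeps its default action in each state until that state is solved, the best ratio is about $\sqrt{G\ln N}$, which stays below $G$ until $N$ is exponential in $G$. If thinking can move the agent, two cycles already rule out any improvement on $G$.

We then give matching algorithms, which need no training data and no model of the planner. Our lower bounds allow unlimited free computation at the meta-level. So in this model the regress of meta-levels discussed by Lin et al. offers no improvement in the worst case. On tree-shaped problems we prove a version of this statement for each problem separately.

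## 2 Related Work

Decision-theoretic metareasoning usually relies on a probabilistic model of what computation will yield [Horvitz, 1987; Russell and Wefald, 1991; Hansen and Zilberstein, 2001]. Its complexity has been studied by Conitzer and Sandholm [2003] and, for MDPs, by Lin et al. [2015]. We adopt the latter's model and their idea of steering by BRTDP's bounds. Later work learns when to plan from data [Budd et al., 2024; Labiosa and Hanna, 2026], treats concurrent planning and execution under deadlines [Elboher et al., 2023], or uses regret bounds to schedule replanning in a changing world [Musavi et al., 2026]. We know of no earlier competitive analysis against the optimum of the meta-MDP.

The closest guarantees come from online algorithms. If all thinking must precede the first action, our problem is ski rental [Karlin et al., 1988] with a falling purchase price, for which Chawla et al. [2020, Lemma 3.1] obtain the randomized ratio $e/(e-1)$. Bienkowski [2010] studies fluctuating rents. Reservation prices and square-root ratios are familiar from online search [El-Yaniv et al., 2001; Lorenz et al., 2009], and our rule is a reservation-price rule in that tradition. In our problem the number of cycles needed is unknown, opportunities expire unseen, the world is stochastic, and buying a cycle can change the agent's route. The constant ratios of ski rental do not survive these differences.

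## 3 Preliminaries

Let $M=\langle S,A,T,C,s_0,s_g\rangle$ be a finite stochastic shortest path (SSP) MDP with nonnegative costs. Some policy reaches the goal $s_g$ almost surely from every state. Such a policy is called *proper*, and every improper policy has infinite cost from some state. Let $V^*$ be the optimal value function, and let $v^*=V^*(s_0)$.

The action `NOP` runs a deterministic planner $B$ for one cycle. Except in Theorem 2, it leaves the state $s$ unchanged and costs $c(s)>0$. The *clock* $t$ counts the cycles bought so far, and $\pi_t$ is the policy that $B$ recommends at clock $t$. This policy never selects `NOP`. We call $\pi_0$ the *default*.

In the meta-MDP $\mathtt{Meta}_B(M)$, an agent at $(s,t)$ either thinks, moving to $(s,t+1)$, or executes $\pi_t(s)$. We write OPT for the optimal expected cost from $(s_0,0)$. Every agent's cost is the sum of a *thinking cost* and an *acting cost*. Finally, $H_N=\sum_{n=1}^N1/n$.

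## 4 Formalization and Theoretical Analysis of Metareasoning Without Foresight

At clock $t$ the planner reports $\pi_t$ together with nonnegative bounds $L_t,U_t$ that vanish at the goal. Let $C_t$ and $P_t$ be the cost vector and transition matrix of $\pi_t$. We assume the following:

- **(A1)** $L_t\le L_{t+1}\le V^*\le U_{t+1}\le U_t$.
- **(A2)** $L_t\le C_t+P_tL_t$ and $C_t+P_tU_t\le U_t$.
- **(A3)** The planner halts at clock $N\ge1$ with $L_N=U_N$, and no further thinking is possible.
- **(A4)** $0<U_0(s_0)\le G\,L_0(s_0)$, for a given $G>1$.

Assumptions (A1) and (A2) hold whenever Bellman backups are applied to monotone initial bounds and the policy is greedy for the upper bound, as in BRTDP. By (A4), the metareasoning gap is at most $G$.

We call $D_t=U_t-L_t$ the *width*. A state $s$ is *solved* at clock $t$ if $D_t(s)=0$. A planner is *cautious* if $\pi_t(s)=\pi_0(s)$ whenever $s$ is unsolved at $t$. Backward induction that overwrites the default one state at a time is an example.

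**Definition 1.** An *instance* is a pair $(M,B)$ satisfying (A1)–(A4). An *online metareasoner* knows $S$, $c$, $G$, $N$ and its own history. It sees all reports up to its current clock, including the costs and transitions of every action they recommend. It learns about other actions only through the planner, and its own computation is free. It has *ratio* $R$ on a class of instances if its expected cost is at most $R\cdot\mathrm{OPT}$ on each of them.

For a stopping time $\xi$, let $D_\xi$ be the width at the agent's state and clock at that moment. Let $Y_\xi$ be the expected value of the acting cost paid before $\xi$ plus $V^*$ of the state at $\xi$.

**Lemma 1.** *An agent that executes the policies $\pi_t$ with nondecreasing $t$ reaches the goal in finite expected time. Along its run the width is a nonnegative supermartingale, $Y_\xi$ is nondecreasing in $\xi$, and*
$$v^*\le Y_\xi\le \mathbb E[\text{acting cost}]\le Y_\xi+\mathbb E[D_\xi].\tag{1}$$

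*Proof.* By (A2), each $\pi_t$ has finite cost and is therefore proper. The policy changes at most $N$ times, so the expected duration is finite. Subtracting the inequalities in (A2) gives $P_tD_t\le D_t$, and (A1) gives $D_{t+1}\le D_t$.

The acting cost so far plus $V^*(s)$ is a submartingale, by Bellman's equation. The acting cost so far plus $U_t(s)$ is a supermartingale, by (A1) and (A2). Optional stopping and $U_t\le V^*+D_t$ give the remaining claims. ∎

In particular, never thinking has ratio $G$.

Foresight helps in two ways. It tells the agent where to buy cycles, and it lets the agent avoid interim advice that would lead it away from a later discovery. The next definition separates the two.

**Definition 2.** Fix *checkpoints* $\mathcal C=\{0=t_0<t_1<\dots<t_k=N\}$. A *helper* keeps a counter $u\in\mathcal C$, initially $0$, which it may raise whenever the agent enters a state, including the start state. The agent sees $u$. Thinking advances only the agent's own clock $t$, but acting executes $\pi_{\max(t,u)}$. We define $\mathrm{OPT}_{\mathcal C}$ as the infimum, over deterministic strategies that know the instance, of the expected cost against the worst helper. Strategies and helpers may depend on the history.

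Thus $\mathrm{OPT}_{\mathcal C}$ is the best cost that cannot be spoiled by free, better-informed advice.

**Lemma 2.** *If $\mathcal C=\{0,N\}$, or if the planner is cautious, then $\mathrm{OPT}_{\mathcal C}=\mathrm{OPT}$.*

*Proof.* An idle helper gives $\mathrm{OPT}_{\mathcal C}\ge\mathrm{OPT}$. For the converse, let $\sigma^*$ follow an optimal policy of $\mathtt{Meta}_B(M)$ until the current state is solved at $\max(t,u)$, and never think afterwards. Until that moment it executes $\pi_t(s)$: in the first case $u=0$, and in the second both recommendations are the default. From that moment it pays $V^*(s)$ in expectation, which is no more than the optimal policy would pay. ∎

Call cycles $t_j+1,\dots,t_{j+1}$ *block $j$*, and define
$$K=\sum_{j=0}^{k-1}\frac{t_{j+1}-t_j}{t_j+1},\qquad \rho(K)=\tfrac12+\sqrt{\tfrac14+K(G-1)}.$$
Then $\rho(\rho-1)=K(G-1)$, so $\rho(K)<G$ exactly when $K<G$.

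**Theorem 1.** *For every $G$, $N$ and $\mathcal C$, the best ratio of a deterministic online metareasoner against $\mathrm{OPT}_{\mathcal C}$ is $\min\{G,\rho(K)\}$. Against* OPT, *the best ratio is*

- *$\min\{G,\rho(N)\}$ on all instances, and*
- *$\min\{G,\rho(H_N)\}$ on instances with a cautious planner.*

*The lower bounds hold for deterministic MDPs. They also hold for stochastic MDPs in which thinking costs the same everywhere.*

*Proof.* The upper bounds follow from Theorem 3 below, Lemma 2, and the option of never thinking. We prove the lower bounds.

*The MDP.* Fix $\varepsilon>0$ and an integer $m\ge G/\varepsilon$, and put $p_i=(m+1-i)\varepsilon$. Choose any $1=q_1\ge\dots\ge q_m>0$. The non-goal states are $x_1=s_0,x_2,\dots,x_m$, with $c(x_i)=p_i/q_i$. An instance is specified by integers $0=b_0\le b_1\le\dots\le b_N\le m$. State $x_i$ has three actions besides `NOP`:

- `toll` reaches the goal at cost $(G-1)/q_i$.
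- `walk` costs $0$ and leads to $x_{i+1}$ with probability $q_{i+1}/q_i$, and otherwise to the goal. In $x_m$ it is a copy of `toll`.
- `shortcut` reaches the goal at cost $0$ if $i\le b_N$. Otherwise it is a copy of `toll`.

Each of the three costs one extra unit in $x_1$. Taking $q_i=1$ makes the MDP deterministic, and taking $q_i=p_i/p_1$ makes $c$ constant.

*The planner.* At clock $t$ it recommends `shortcut` for $i\le b_t$. For $i>b_t$ it recommends `walk` if $t\in\mathcal C$ and `toll` otherwise. Its bounds are
$$U_t(x_i)=\mathbf 1_{i=1}+\mathbf 1_{i>b_t}\frac{G-1}{q_i},\qquad L_t(x_i)=\mathbf 1_{i=1}\ \ (t<N),\qquad L_N=U_N.$$
Here $U_t$ is the value of $\pi_t$ and $U_N=V^*$, so (A1)–(A4) hold. If every clock value is a checkpoint, the planner is cautious. Nothing visible before cycle $t$ depends on $b_t,\dots,b_N$.

A deterministic agent is described by its *long run*, in which `walk` never ends the episode before $x_m$. Its expected cost is $1$, plus $p_i$ for each cycle bought in $x_i$ on the long run, plus $G-1$ unless that run ends with a free shortcut. We also have
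$$\mathrm{OPT}_{\mathcal C}\le G,\qquad \mathrm{OPT}_{\mathcal C}\le1+t\,p_i\quad\text{whenever }1\le i\le b_t.\tag{2}$$
For the first bound, never think. For the second, act until $x_i$ and buy $t$ cycles there. On the way, a helper can only replace `walk` by a free shortcut.

*The adversary.* Simulate the given metareasoner on its long run. Whenever it buys cycle $t<N$ in $x_i$, set $b_t=i-1$. Every shortcut it hears of is then behind it.

Suppose that the run ends at a clock $t<N$. Set $b_{t+1}=\dots=b_N=m$. The agent pays at least $G$, while $\mathrm{OPT}_{\mathcal C}\le1+N\varepsilon$.

Suppose instead that it buys all $N$ cycles. Acting between checkpoints would end the run, so each block $j$ is bought in a single state $x_{i_j}$. Let $\mu=\min_j(t_j+1)p_{i_j}$. The expected thinking cost is at least $\mu K$. The adversary has two choices for $b_N$.

- If $b_N=m$, the agent pays at least $1+\mu K$, and $\mathrm{OPT}_{\mathcal C}\le1+N\varepsilon$.
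- If $b_N=i_{k-1}-1$, the agent pays at least $G+\mu K$, and $\mathrm{OPT}_{\mathcal C}\le1+\mu+N\varepsilon$. To see the latter, let $j$ attain $\mu$. If $i_j>1$, apply (2) with $t=t_j+1$ and $i=i_j-1$. If $i_j=1$, then $\mu\ge p_1\ge G$.

The ratio is therefore at least
$$\frac1{1+N\varepsilon}\max\Big\{1+\mu K,\ \frac{G+\mu K}{1+\mu}\Big\}.$$
Put $\mu^*=(\rho-1)/K=(G-1)/\rho$. For $\mu\ge\mu^*$, the first term is at least $\rho$. The second term is monotone in $\mu$, equals $G$ at $0$, and equals $\rho$ at $\mu^*$. Hence the maximum is always at least $\min\{G,\rho\}$. Now let $\varepsilon\to0$.

The statements about OPT follow from Lemma 2, with $\mathcal C=\{0,N\}$ and $\mathcal C=\{0,1,\dots,N\}$ respectively. ∎

The construction also shows the limits of two familiar strategies. Take the cautious instance with $N\ge2$, $b_{N-1}=0$ and $b_N=m$. Thinking only at the start state costs at least $G$ in total, however many cycles are used. The exact meta-myopic rule never thinks, because the first cycle changes nothing. Both have ratios approaching $G$.

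Lin et al. also consider domains in which the agent drifts while it thinks. There, even a cautious planner does not help.

**Theorem 2.** *If `NOP` may change the state and $N\ge2$, the best deterministic ratio is $G$, and every randomized ratio is at least $(G+1)/2$. This holds even for cautious planners on deterministic MDPs.*

*Proof.* From $s_0$, free actions lead to states $y$ and $z$, and the default leads to $y$. `NOP` costs $\varepsilon$, moves $s_0$ to $z$, and fixes $y$ and $z$. In both $y$ and $z$ the default reaches the goal at cost $G$. In exactly one of them, another action does so at cost $1$. Before clock $N$ the planner reports the default, with bounds $1$ and $G$. At clock $N$ it reports the optimal solution.

Then $\mathrm{OPT}\le1+N\varepsilon$. An online agent's first decision commits it to $y$ or $z$ before it learns anything. Put the cheap action in the state it is less likely to enter, and let $\varepsilon\to0$. ∎

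## 5 Algorithms for Competitive Metareasoning

### 5.1 Pricing a Thinking Cycle

The width bounds what further thought can save. Our rule compares it with the cost of redoing all the thinking so far, and one more cycle, at the current price.

> **`Threshold`**$(\lambda,\mathcal C)$**.** In state $s$ at checkpoint $t_j<N$, buy block $j$ if $\lambda\,(t_j+1)\,c(s)\le D_{t_j}(s)$. Otherwise act. At clock $N$, always act.

When every clock value is a checkpoint, the rule thinks exactly when $\lambda(t+1)c(s)\le U_t(s)-L_t(s)$.

To analyze the rule, let $x_0,x_1,\dots$ be the successive states it enters. Let $u_i$ be its clock when it acts in $x_i$, and let $Z_i=D_{u_i}(x_i)$, with $Z_i=0$ at the goal.

Run any deterministic strategy $\sigma$ on the same transitions, against the helper that sets $u=u_i$ on entry to $x_i$. Let $\kappa$ be the first $i$ at which $\sigma$ thinks past clock $u_i$ or the goal is reached. After $\kappa$ the helper is idle. Before $\kappa$, the two agents execute the same actions. Let $W$ be the expected total cost of $\sigma$, and let $\Theta$ be its expected thinking cost in $x_0,\dots,x_\kappa$.

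**Lemma 3.** $Y_\kappa+\Theta\le W$ *and* $\mathbb E[Z_\kappa]\le\lambda\Theta$.

*Proof.* The first inequality follows from (1) applied to $\sigma$.

For the second, let $\sigma$ buy $n_i$ cycles in $x_i$, and put $n=\sum_{i\le\kappa}n_i$. Suppose that $Z_\kappa>0$. Then $u_\kappa+1\le n\le N$, and almost surely all earlier $Z_i$ are positive. The rule declined to think at each $(x_i,u_i)$, so
$$Z_i<\lambda(u_i+1)c(x_i)\le\lambda n\,c(x_i)\qquad(i\le\kappa).$$
Hence $\lambda\sum_{i\le\kappa}n_ic(x_i)/Z_i\ge1$. Multiplying by $Z_\kappa$ and taking expectations gives
$$\mathbb E[Z_\kappa]\le\lambda\sum_i\mathbb E\Big[\mathbf 1_{i\le\kappa,\;Z_i>0}\;n_i\,c(x_i)\,\frac{Z_\kappa}{Z_i}\Big].$$
In the $i$th term, everything except $Z_\kappa$ is determined by $x_0,\dots,x_i$. By Lemma 1, the conditional expectation of $Z_\kappa$ is at most $Z_i$. So the right side is at most $\lambda\Theta$. ∎

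**Theorem 3.** *For $\lambda\ge1$, the expected cost of `Threshold`$(\lambda,\mathcal C)$ on any instance is at most*
$$v^*+\lambda\,(\mathrm{OPT}_{\mathcal C}-v^*)+\frac K\lambda D_0(s_0).$$
*For $\lambda=\rho(K)$, this is at most $\rho(K)\,\mathrm{OPT}_{\mathcal C}$.*

*Proof.* If block $j$ is bought, it costs at most $(t_{j+1}-t_j)/(\lambda(t_j+1))$ times the width at its start. That start is a stopping time. By Lemma 1, the expected thinking cost is thus at most $KD_0(s_0)/\lambda$.

By (1) and Lemma 3, the expected acting cost is at most
$$Y_\kappa+\lambda(W-Y_\kappa)\le v^*+\lambda(W-v^*).$$
Here $W$ is at most the cost of $\sigma$ against its worst helper. Taking the infimum over $\sigma$ proves the first claim.

Finally, $D_0(s_0)\le(G-1)v^*$ by (A4), and $K(G-1)/\rho=\rho-1$. ∎

This proof does not use the equality $L_N=U_N$. The guarantee therefore also covers planners that are cut off before convergence.

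### 5.2 Randomizing the Threshold

A random threshold prevents the adversary from placing each discovery just out of reach.

**Theorem 4.** *Let $R$ be the best randomized ratio against* OPT, *either on all instances, with $K=N$, or on cautious instances, with $K=H_N$. Then*
$$\frac{K\,\max\{0,\,G+1-2R\}^2}{2(G-1)}\ \le\ R(R-1)\ \le\ \frac{K(G-1)}2.$$
*In particular, $R=(1+o(1))\sqrt{KG/2}$ as $K/G\to0$.*

The proof is in Appendix A.1. As an example, take $G=1000$ and $N=10^6$. With an arbitrary planner, the best deterministic ratio is $1000$. With a cautious planner it is about $120$, and randomization brings it below $86$.

### 5.3 Adapting to the Problem at Hand

A particular domain may be much easier than the worst case. An elaborate metareasoner could study the default route, its risks and its prices, and tailor a strategy to them. We show that on trees, the benefit of all such analysis is captured, up to a constant factor, by the choice of $\lambda$.

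The *outlook* $\Omega$ of an instance is everything visible at clock $0$. It is *tree-shaped* if the non-goal states reachable under the default form a tree rooted at $s_0$. This is the case when states record the history of a finite-horizon problem. Let $\mathcal I(\Omega)$ be the set of instances with outlook $\Omega$ whose planner is cautious and *exact*, meaning that $U_t$ is the value function of $\pi_t$.

> **`Budgeted`**$(\lambda)$**.** Run `Threshold` with every clock value a checkpoint. Keep a total $w$, initially $0$, and add $c(s)/D_t(s)$ to it for each cycle bought at $(s,t)$. If a purchase would make $w>1$, skip it and never think again.

**Theorem 5.** *Let $\Omega$ be tree-shaped. Suppose that some online metareasoner, possibly randomized and designed for $\Omega$, has ratio $R$ on $\mathcal I(\Omega)$. Then for every $\lambda\ge4R$, `Budgeted`$(\lambda)$ has ratio $4\lambda$ on $\mathcal I(\Omega)$. In particular, `Budgeted`$(4R)$ has ratio $16R$.*

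The proof is in Appendix A.2. It turns any instance on which `Budgeted` overspends into one on which the competitor does badly.

The best ratio on $\mathcal I(\Omega)$ lies between $1$ and $G$. Restricting $\lambda$ to powers of two loses at most another factor of two. So $O(\log\log G)$ bits of advice about the domain suffice to come within a constant factor of the best tailored metareasoner.

## 6 Conclusion and Future Work

We determined the exact worst-case cost of deterministic metareasoning without foresight. An agent with a cautious planner can reduce a gap of $G$ to about $\sqrt{G\ln N}$. Unrestricted interim advice replaces $\ln N$ by $N$, and drift removes the guarantee altogether. The matching rules use only the clock, the current price of thinking, and the planner's bounds at the current state.

Several questions remain. As in the meta-MDP of Lin et al., our planner's progress does not depend on where the agent thinks. Planners that start their trials at the current state need a separate analysis. We do not know whether Theorem 5 extends beyond trees, or how cheaply a good $\lambda$ can be computed from an outlook. Our results are theoretical, and the rules have yet to be compared experimentally with learned metareasoners.

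## A Appendix

### A.1 Proof of Theorem 4

Use $\mathcal C=\{0,N\}$ for the class of all instances, and $\mathcal C=\{0,\dots,N\}$ for cautious ones.

**Upper bound.** Draw $\theta$ uniformly from $[0,1]$. At $(s,t_j)$, buy block $j$ if $s$ is unsolved and $\lambda(t_j+1)c(s)\le\theta D_0(s)$. Otherwise act.

In both classes, this rule follows the default until its state is solved, and it never thinks afterwards. Since $D_0$ is a supermartingale under the default and $\mathbb E\theta=1/2$, its expected thinking cost is at most $KD_0(s_0)/(2\lambda)$.

Run the rule and a deterministic optimal policy on one default trajectory $x_0,x_1,\dots$, drawn independently of $\theta$. Let $\kappa$ be the first index at which the rule finishes thinking in a solved state, or the optimal policy thinks past the rule's clock. Both agents execute the default before $\kappa$. Let $\Theta$ be the optimal policy's expected thinking cost. By (1), $Y_\kappa\le\mathrm{OPT}-\Theta$.

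Suppose that $\kappa=i$ and that $x_i$ is unsolved at the rule's clock $t$. Then the optimal policy buys cycle $t+1$ in $x_i$. With $r_i=\min_{h\le i}c(x_h)/D_0(x_h)$, we have
$$\lambda t\,r_i\le\theta<\lambda(t+1)r_i.$$
The right inequality holds because the rule stopped thinking in every $x_h$, $h\le i$, while that state was unsolved and its clock was at most $t$. The left inequality is trivial for $t=0$. If $t>0$, we are in the cautious case, and it holds because the rule bought cycle $t$.

Given the trajectory, $\theta$ lies in this interval with probability at most $\lambda c(x_i)/D_0(x_i)$. The remaining width is at most $D_0(x_i)$. Summing over the optimal policy's purchases gives $\mathbb E[D_\kappa]\le\lambda\Theta$.

As in Theorem 3, the total expected cost is at most
$$v^*+\lambda(\mathrm{OPT}-v^*)+\frac{KD_0(s_0)}{2\lambda}.$$
The choice $\lambda=\rho(K/2)$ gives ratio $\lambda$.

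**Lower bound.** Take any metareasoner with ratio $R$, and put $R'=R(1+N\varepsilon)$. We use the instances of Theorem 1.

First let $b_{N-1}=0$ and $b_N=m$. For fixed coins, call the long run *complete* if it buys all $N$ cycles. Set $X_j=p_i$ if the run is complete and buys block $j$ in $x_i$. Set $X_j=0$ if the run is incomplete. An incomplete run gets no shortcut, so (2) gives
$$(G-1)\Pr[\text{incomplete}]+\sum_j(t_{j+1}-t_j)\,\mathbb E X_j\le R'-1.\tag{3}$$

Next fix $j$ and $i$, and let $b_t=0$ for $t\le t_j$ and $b_t=i$ for $t>t_j$. Coins for which $0<X_j<p_i$ carry the agent past $x_i$ before it can distinguish this instance from the first. It then misses every shortcut. By (2),
$$1+(G-1)\Pr[0<X_j<p_i]\le R\,\big(1+(t_j+1)p_i\big).$$

For $0<x\le G$, choose $p_i\in[x,x+\varepsilon)$. Combining the last inequality with (3) gives
$$\Pr[X_j\ge x]\ge\frac{G+1-2R'-R(t_j+1)x}{G-1}.$$
The right side is negative at $x=G$. Integrating its positive part yields
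$$\mathbb E X_j\ge\frac{\max\{0,\,G+1-2R'\}^2}{2R(t_j+1)(G-1)}.$$
Substitute this into (3) and let $\varepsilon\to0$. The resulting inequality passes to the infimum of achievable ratios by continuity. ∎

### A.2 Proof of Theorem 5

Let $\mathcal A$ be the competing metareasoner. Fix $I\in\mathcal I(\Omega)$; unprimed symbols refer to $I$. Let $\mathcal H$ be `Threshold` on $I$, with every clock value a checkpoint and no budget. Note that $\lambda\ge4R\ge4$.

We view each arrival at the goal as a solved leaf of the default tree. For a node $v$, let $n(v)$ be the first clock at which $v$ is solved. Let $\tau(v)$ be the clock at which $\mathcal H$ finishes thinking in $v$.

On each root-to-leaf path, take the first node $v$ at which either $n(v)\le\tau(v)$, or a fixed deterministic optimal policy thinks past $\tau(v)$. These nodes form a frontier $\Phi$. Strictly above $\Phi$, both agents execute the default. We also write $\Phi$ for the moment at which $\mathcal H$ finishes thinking on the frontier.

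Apply Lemma 3 to the strategy $\sigma^*$ of Lemma 2. A frontier node either has width zero for $\mathcal H$ or is the node $x_\kappa$, and it never comes after $x_\kappa$. So for some $\Theta\in[0,\mathrm{OPT}]$,
$$Y_\Phi\le\mathrm{OPT}-\Theta,\qquad\mathbb E[D_\Phi]\le\lambda\Theta.\tag{4}$$

**Step 1: a second instance.** We build $I'\in\mathcal I(\Omega)$ so that $\mathcal A$ is penalized wherever it thinks less than $\mathcal H$.

Keep the states, the default actions and `NOP`. Some nodes $v$ receive an *exit*, an action that reaches the goal at a cost $e(v)\ge L_0(v)$ and is *announced* at some positive clock. All other actions become copies of the default. At clock $t$, the planner recommends the exits announced so far, and the default elsewhere. The bound $U'_t$ is the value of this policy. For $t<N$, the bound $L'_t$ equals $e$ at announced exits and $L_0$ elsewhere. Finally, $L'_N=U'_N$.

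The exits are chosen in stages $t=0,\dots,N-1$. At stage $t$, the reports through clock $t$ are already fixed. Call $v$ *eligible* if:

- $v$ is at or above $\Phi$, and is not at or below a previously marked node;
- $t<\tau(v)$; and
- with probability at least $1/2$ over its coins, $\mathcal A$ acts in $v$ at a clock at most $t$ when chance leads it along the path to $v$.

The last condition depends only on reports that are already fixed. *Mark* the topmost eligible nodes, and put $t(v)=t$ for each. Then announce, at clock $t+1$:

- an exit of cost $L_0(v)$ at each newly marked $v$; and
- an *inherited* exit of cost $V^*(v)$ at each $v$ at or below $\Phi$ that has $n(v)=t+1$ and is not at or below a node marked so far.

No marked node lies above another. Descendants of a marked node are excluded by definition. An ancestor marked at a later stage would already have been eligible at the earlier one.

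A marked $v$ is topmost at its stage, so $\mathcal H$ enters it at a clock at most $t(v)$; otherwise its parent would be eligible too. Since $t(v)<\tau(v)$, the rule $\mathcal H$ buys cycle $t(v)+1$ in $v$. Therefore
$$\lambda\,(t(v)+1)\,c(v)\le D_{t(v)}(v).\tag{5}$$
In particular $n(v)>t(v)$, so no node gets two exits.

Every exit is optimal in $I'$. Indeed, $L_0$ satisfies Bellman's lower-bound inequality for every action of $I'$, so exits of cost $L_0(v)$ are optimal. Below an inherited exit at $v$ there are only inherited exits, so no policy from $v$ costs less than $V^*(v)$.

It follows that announcements can only lower $U'_t$, that the final policy is optimal, and that the new planner is cautious. The inequalities for $L'_t$ follow from $L'_t\ge L_0$ and (A2) at clock $0$. Hence $I'\in\mathcal I(\Omega)$.

Let $\zeta$ be the moment at which $\mathcal H$ is in a marked node $v$ at clock $t(v)$. On paths with no marked node, let $\zeta=\Phi$. Let $\Gamma$ be the expected thinking cost of $\mathcal H$ before $\zeta$. Let $\Lambda$ be the contribution of marked nodes to $\mathbb E[D_\zeta]$. By (4),
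$$\mathbb E[D_\zeta]\le\Lambda+\lambda\Theta.\tag{6}$$

**Step 2: the optimum of $I'$ is at most $\mathrm{OPT}+\Lambda/\lambda$.** In $I'$, imitate the optimal policy for $I$ until reaching a marked node, or a node that is solved in $I$ at the current clock. Until then, both planners recommend the default.

At a marked node $v$, think until clock $t(v)+1$ and exit at cost $L_0(v)\le V^*(v)$. By (5), this thinking adds at most $\Lambda/\lambda$ in expectation.

In the other case, stop thinking. The node $v$ is at or below $\Phi$ and has no marked ancestor. So either its inherited exit has been announced, or $n(v)=0$ and $U_0(v)=V^*(v)$. The remaining cost is at most $V^*(v)$.

In both cases, the imitated policy would pay at least $V^*(v)$ from there in $I$.

**Step 3: on $I'$, $\mathcal A$ pays at least $(\Gamma+\Lambda)/2$.** No exit lies strictly above the node at which $\zeta$ occurs. So $\mathcal A$ follows the default down to that node, and we can run it on the same path as $\mathcal H$.

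*Acting cost.* Let $v$ be marked, and let $t=t(v)$. With probability at least $1/2$, $\mathcal A$ executes the default in $v$. All exits strictly below $v$ are announced by clock $t$, so its expected acting cost from $v$ is then at least $U'_t(v)$.

We claim that $U'_t\ge U_t$ on the subtree of $v$. At an exit announced by clock $t$, both sides equal $V^*$. At any other node, $U'_t=C_0+P_0U'_t$, whereas $U_t\le C_0+P_0U_t$. The latter is an equality at unsolved nodes, by caution and exactness, and follows from Bellman's equation at solved nodes. Induction from the leaves proves the claim.

Thus $U'_t(v)\ge D_t(v)$, and the expected acting cost of $\mathcal A$ is at least $\Lambda/2$.

*Thinking cost.* Suppose that $\mathcal H$ buys cycle $n$ in node $y$ before $\zeta$. Then $y$ was not eligible at stage $n-1$, although it met the first two conditions. So with probability more than $1/2$, $\mathcal A$ buys cycle $n$ at or above $y$.

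Now fix the coins of $\mathcal A$ and a node $x$ in which it buys cycle $n$. Given arrival at $x$, we claim that the expected amount $\mathcal H$ pays for cycle $n$ at or below $x$, before $\zeta$, is at most $c(x)$. This is immediate unless $\mathcal H$ leaves $x$ at a clock below $n$. In that case its width on leaving is less than $\lambda n\,c(x)$. It later pays for cycle $n$ at most the width at that time divided by $\lambda n$. The claim follows from Lemma 1.

Sum over $n$ and $x$, and average over the coins. Each purchase of $\mathcal H$ before $\zeta$ is counted with probability more than $1/2$. So the expected thinking cost of $\mathcal A$ is at least $\Gamma/2$.

Since $\mathcal A$ has ratio $R\le\lambda/4$ on $I'$, Steps 2 and 3 give $(\Gamma+\Lambda)/2\le(\lambda\,\mathrm{OPT}+\Lambda)/4$. That is,
$$2\Gamma+\Lambda\le\lambda\,\mathrm{OPT}.\tag{7}$$

**Step 4: the budget.** A cycle bought at width $D$ costs $D$ times the increase in $w$. This has two consequences.

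First, from any moment with width $D$, the expected future thinking cost of `Budgeted` is at most $D$. For $z\in(0,1]$, let $D^{(z)}$ be the width just before the future purchase during which $w$ reaches $z$, or $0$ if there is none. The future thinking cost is $\int_0^1D^{(z)}dz$, and Lemma 1 gives $\mathbb E[D^{(z)}]\le D$.

Second, let $\gamma$ be the moment at which the budget blocks a purchase. Each purchase adds at most $1/\lambda$ to $w$, so $w>1/2$ at $\gamma$. Let $c_\ell$ and $d_\ell$ be the price and width at the $\ell$th purchase. Then
$$\mathbb E[D_\gamma\mathbf 1_{\gamma<\zeta}]\le2\,\mathbb E\Big[\mathbf 1_{\gamma<\zeta}\sum_{\ell\text{ before }\gamma}c_\ell\frac{D_\gamma}{d_\ell}\Big]\le2\Gamma.$$
The last inequality follows by conditioning at each purchase and applying Lemma 1.

`Budgeted` agrees with $\mathcal H$ until $\gamma$. Apply (1) at $\min(\gamma,\zeta)$, and then (4), (6) and (7). The expected cost of `Budgeted` is at most
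$$
\begin{aligned}
Y_\Phi+\Gamma+\mathbb E[D_\gamma\mathbf 1_{\gamma<\zeta}]+2\,\mathbb E[D_\zeta]
&\le\mathrm{OPT}+(2\lambda-1)\Theta+3\Gamma+2\Lambda\\
&\le2\lambda\,\mathrm{OPT}+2(2\Gamma+\Lambda)\\
&\le4\lambda\,\mathrm{OPT}.\qquad∎
\end{aligned}
$$
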